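# The Exact Cost of Privacy in Bayesian Posterior Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foulds, Geumlek, Welling and Chaudhuri (2016) showed that adding Laplace noise to bounded sufficient statistics, at a fixed privacy budget $\epsilon$, gives an efficient posterior whose expected KL divergence from the true one tends to zero. We determine how small this divergence can be over all private mechanisms, with no boundedness assumption. For every minimal exponential family we find its optimal order at each parameter value, and under a tail condition met by the standard families we find its leading constant. For a $d$-dimensional Gaussian mean it is $(4d(d+1)+o(1))\log(N\epsilon^2)/(N\epsilon^2)$ as $\epsilon\to0$ and $N\epsilon^2\to\infty$. One mechanism attains these bounds at every parameter value, while the lower bounds hold even for mechanisms that know the parameter. We also show that in general regular parametric models, efficient private inference is possible if and only if $N\epsilon^2\to\infty$.

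## 1 INTRODUCTION

A posterior computed from sensitive records can reveal those records, so a differentially private analysis must release an approximation to it. We ask how good the best approximation is.

Foulds et al. (2016) analyzed the Laplace mechanism on the sufficient statistics of a conjugate exponential family. Their main result (Lemma 1, Theorem 4 and Remark 1 there) is that the expected KL divergence to the true posterior vanishes. Consequently a draw from the private posterior has asymptotic relative efficiency (ARE) 2 and its mean has ARE 1, as without privacy. The result needs bounded statistics, which excludes the Gaussian, Poisson and exponential families. It keeps $\epsilon$ fixed and has no matching lower bound. The authors close by asking how widely private methods can be efficient.

Our contributions are the following.

- We determine the optimal expected KL divergence, up to a constant factor, in every minimal exponential family and at every interior parameter (Theorem 1). The prior need not be conjugate, and $\epsilon$ may tend to zero.
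- We determine the exact leading constant whenever the tails of the statistic have a limit shape. This includes all bounded families and the three unbounded families above (Theorem 2).
- For regular parametric models, we show that $N\epsilon^2\to\infty$ is necessary and sufficient both for efficiency and for recovery of the posterior (Theorem 3).

## 2 BACKGROUND

### 2.1 DIFFERENTIAL PRIVACY

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr(\mathcal M(\mathbf X)\in F)\le e^\epsilon\Pr(\mathcal M(\mathbf X')\in F)+\delta$$
for all measurable $F$ and all datasets of size $N$ that differ in one entry. The case $\delta=0$ is called $\epsilon$-DP (Dwork et al., 2006). Budgets add under adaptive composition, and post-processing costs nothing.

We use two standard mechanisms. If one entry changes a score by at most $\Delta$, then sampling with weight $\exp(\epsilon\cdot\text{score}/(2\Delta))$ is $\epsilon$-DP (McSherry and Talwar, 2007). If one entry moves a statistic in $\mathbb R^d$ by Euclidean distance at most $\Delta$, then adding noise with density proportional to $e^{-\epsilon|z|/\Delta}$ is $\epsilon$-DP (Hardt and Talwar, 2010). This *radial Laplace* noise has second moment $d(d+1)\Delta^2/\epsilon^2$.

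### 2.2 PRIVACY AND EFFICIENT INFERENCE

A sample from a tempered posterior is private when the log-likelihood is bounded (Dimitrakakis et al., 2014; Wang et al., 2015), but it is inefficient. Perturbing sufficient statistics (Zhang et al., 2016; Foulds et al., 2016) avoids the loss. Honkela et al. (2018) showed that its $1/N$ error in the posterior parameters has the optimal order for fixed $\epsilon$. Bernstein and Sheldon (2018), Zampetakis and Zhou (2025), and Asiaee and Pal (2026) treat unbounded statistics by truncation or clipping.

For point estimation, Smith (2008, 2011) obtained efficiency for $\epsilon\gg N^{-1/6}$ and then for $\epsilon\gg N^{-1/4}$. Avella-Medina (2021) and Chen, Cho and Awan (2026) obtain M-estimators with negligible privacy noise under relaxed privacy definitions. Three works are closest to ours.

- McMillan et al. (2022) find the local minimax rate in one-parameter exponential families up to constant factors, with a transition at $\epsilon\asymp N^{-1/2}$.
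- Chen, Pasupathy and Awan (2026) approximate a univariate subexponential sample mean under Gaussian DP, with error optimal up to logarithmic factors.
- Chen, Ding, Majid and McKelvie (2026) approach the Bayes error for Gaussian means and linear regression. They address high dimension and running time, which we do not.

Above the transition, the cost of privacy is a lower-order part of the estimation error. We isolate that part and determine it, including its logarithms and its constant. To our knowledge this has not been done for unbounded families, and the exact threshold of Theorem 3 has not been established for general regular models.

## 3 PRIVACY FOR EXPONENTIAL FAMILIES: THE OPTIMAL COST

Let $P_\theta(dx)=\exp(\theta^\top S(x)-A(\theta))\,h(dx)$ be a minimal exponential family, and let $\Theta\subseteq\mathbb R^d$ be the interior of its natural parameter space. Write $\mu_\theta=\nabla A(\theta)$, $\mathbb I_\theta=\nabla^2A(\theta)$ and $|v|_\theta=|\mathbb I_\theta^{-1/2}v|$. The standardized statistic is
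$$Y=\mathbb I_\theta^{-1/2}(S(x)-\mu_\theta),\qquad x\sim P_\theta .$$

The prior $\pi$ is any positive continuous probability density on $\Theta$, such as a proper conjugate prior. Define
$$p_t(\vartheta)=\pi(\vartheta)\exp\big(\vartheta^\top t-NA(\vartheta)-B_N(t)\big),$$
where $B_N$ is the log-normalizer. The posterior given i.i.d. data $x_1,\dots,x_N$ is $p_T$, with $T=\sum_iS(x_i)$.

A mechanism may release any distribution $Q$ on $\Theta$. We use the loss of Foulds et al. (2016):
$$R_N(\mathcal M,\theta)=E_\theta\,KL(Q\,\|\,p_T),\qquad R_N^*(\theta)=\inf_{\mathcal M\ \epsilon\text{-DP}}R_N(\mathcal M,\theta).$$
The infimum includes mechanisms designed for the true $\theta$. In this section $\epsilon=\epsilon_N$ is bounded above by a constant $\bar\epsilon$, and
$$\lambda=N\epsilon^2\to\infty,\qquad \epsilon'=\epsilon-N^{-1/2}=(1-o(1))\epsilon .$$

### 3.1 THE CLIP-AND-IMPUTE MECHANISM

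The mechanism releases a bounded part of the statistic with noise, and replaces the remainder by its expectation at a private pilot estimate.

A *plan* is a pair $(g,\nu)$. Here $g$ is a measurable map from records to $\mathbb R^d$ with $|g|\le N$, and $\nu$ is a centered law on $\mathbb R^d$ with
$$\nu\big(F+g(x)-g(x')\big)\le e^{\epsilon'}\nu(F)\quad\text{for all }x,x',F.$$
Its cost at $u\in\Theta$ is
$$J_u(g,\nu)=2N\sigma_u^2(g)+\int|z|_u^2\,\nu(dz),\qquad \sigma_u^2(g)=\min_{m\in\mathbb R^d}E_u|S-g-m|_u^2 .$$
Let $J_u^*$ be the infimum over plans. Fix a countable dense set $\Theta_0\subset\Theta$ and a point $\theta_*\in\Theta$. For each $u\in\Theta_0$, fix a plan $(g_u,\nu_u)$ of cost at most $J_u^*+1/N$. None of these choices uses the data.

Let $\|P-P'\|_H$ be the supremum of $|P(S\in H)-P'(S\in H)|$ over half-spaces $H$, and let $\hat P_N$ be the empirical distribution. The mechanism $\mathcal M_\circ$ has three steps.

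1. **Pilot.** Draw a point from the density proportional to $\pi(u)\exp(-\tfrac12\sqrt N\|\hat P_N-P_u\|_H)$. Round it to a point $U\in\Theta_0$ within distance $1/N$.
2. **Clip and impute.** Draw $Z\sim\nu_U$ and set
$$T_1=\sum_i g_U(x_i)+N\,E_U[S-g_U]+Z .$$
3. **Release.** Project $T_1$, in the norm $|\cdot|_U$, onto $\{t:|t-N\mu_U|_U\le N^{4/5}\}$, obtaining $T_2$. Release $p_{T_2}$ if $|T_2|+|B_N(T_2)|+\int|\vartheta|\,p_{T_2}\le N^2$. Otherwise release $p_{N\mu_{\theta_*}}$.

Step 1 is $N^{-1/2}$-DP and step 2 is $\epsilon'$-DP, so $\mathcal M_\circ$ is $\epsilon$-DP on all datasets. Step 3 only controls the loss on rare events. For the finitely many $N$ with $\epsilon'\le0$, release the prior.

Using a pilot, a clamped statistic and its model expectation follows McMillan et al. (2022). Clipping and recentering a score is classical in robust statistics (Hampel et al., 1986), and Bernstein and Sheldon (2018) also use the model to account for truncated data. The pilot is a minimum-distance estimator in the style of Yatracos (1985) and Bun et al. (2019).

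### 3.2 THEORETICAL RESULTS

All proofs are in the supplementary material. The cost of privacy is governed by
$$\Phi_\theta(\lambda)=\min_{\tau\ge0}\Big\{E(|Y|-\tau)_+^2+\frac{\tau^2}{\lambda}\Big\}.$$

**Theorem 1.** *For every $\theta\in\Theta$ and all large $N$,*
$$c\,\Phi_\theta(N\epsilon^2)\le R_N^*(\theta)\le R_N(\mathcal M_\circ,\theta)\le C_\theta\,\Phi_\theta(N\epsilon^2).$$
*The constant $c>0$ depends only on $\bar\epsilon$, and $C_\theta$ does not depend on $N$ or $\epsilon$.*

Since $Y$ has an exponential moment, taking $\tau=C\log\lambda$ gives $\Phi_\theta(\lambda)=O(\log^2\lambda/\lambda)\to0$. The conclusions of Foulds et al. therefore hold for $\mathcal M_\circ$ without boundedness, without conjugacy, and for every $\epsilon\gg N^{-1/2}$.

**Corollary 1.** *After centering at $\theta$ and scaling by $\sqrt N$, the mean of the released posterior converges in law to $\mathcal N(0,\mathbb I_\theta^{-1})$, and one draw from it converges to $\mathcal N(0,2\mathbb I_\theta^{-1})$.*

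The exact constant depends on the shape of the tails.

**Definition 1.** $Y$ has *limit shape* $D$ at scale $r=r(\lambda)>0$ if $D\subset\mathbb R^d$ is compact, has at least two points, and for every $\gamma>0$, as $\lambda\to\infty$:

1. $\lambda\Pr(|Y/r-a|<\gamma)\to\infty$ for each $a\in D$;
2. $\lambda\,E(\operatorname{dist}(Y/r,D)-\gamma)_+^2\to0$.

Every bounded $Y$ qualifies, with $r=1$ and $D$ its support.

For a compact symmetric set $K$ and $s>0$, let $\mathcal L_s(K)$ be the set of laws of random vectors $Z$ satisfying $\Pr(Z+sv\in F)\le e^s\Pr(Z\in F)$ for all $v\in K$ and all $F$. Put $\mathcal L_0(K)=\bigcap_{s>0}\mathcal L_s(K)$. For $s\ge0$, define
$$\Gamma_s(K)=\inf_{\mathcal L_s(K)}E|Z|^2 .$$

**Theorem 2.** *Suppose that $Y$ has limit shape $D$ at scale $r$ under $P_\theta$, and that $\epsilon_N\to\epsilon_0\in[0,\infty)$. Then*
$$R_N(\mathcal M_\circ,\theta)\sim R_N^*(\theta)\sim\frac{\Gamma_{\epsilon_0}(D-D)\;r(N\epsilon^2)^2}{2N\epsilon^2}.$$
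*The same holds if $R_N^*$ is taken over all $(\epsilon_N,\delta_N)$-DP mechanisms with $\delta_N=o(\epsilon_N)$.*

Thus neither knowledge of $\theta$ nor a small $\delta$ improves the leading constant.

If the convex hull of $K$ is a $k$-dimensional Euclidean ball of radius $\rho$, then
$$\Gamma_0(K)=k(k+1)\rho^2. \tag{1}$$
This is a form of the optimality of Laplace noise (Koufogiannis et al., 2015), and it yields Table 1. For fixed $\epsilon$ and an interval $K=[-\rho,\rho]$, the quantity $\Gamma_\epsilon(K)/\epsilon^2$ is the variance of the optimal staircase noise for sensitivity $\rho$ (Geng and Viswanath, 2016).

| Family | $r(\lambda)$ | $D$ | $R_N^*(\theta)\sim$ |
|---|---|---|---|
| Bernoulli$(p)$ | $1$ | two points | $1/(p(1-p)\lambda)$ |
| $\mathcal N(\theta,I_d)$ | $\sqrt{2\log\lambda}$ | unit ball | $4d(d+1)\log\lambda/\lambda$ |
| Poisson$(m)$ | $\log\lambda/(\sqrt m\log\log\lambda)$ | $[0,1]$ | $\log^2\lambda/(m\lambda(\log\log\lambda)^2)$ |
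| Exponential | $\log\lambda$ | $[0,1]$ | $\log^2\lambda/\lambda$ |
| $\mathcal N(m,\sigma^2)$, both unknown | $\sqrt2\log\lambda$ | unit segment | $2\log^2\lambda/\lambda$ |

*Table 1: The optimal expected KL divergence when $\epsilon\to0$ and $\lambda=N\epsilon^2\to\infty$.*

## 4 PRIVACY FOR REGULAR PARAMETRIC MODELS

Efficiency does not require sufficient statistics. Let $(P_\theta)$ be a model on $\mathbb R^k$, indexed by an open set $\Theta\subseteq\mathbb R^d$, with a positive continuous prior density. Half-spaces are now taken in $\mathbb R^k$. We make two assumptions.

1. The model is regular: the square root of the density is continuously differentiable in $L^2$ as a function of $\theta$, with score $\ell_\theta$ and nonsingular information $\mathbb I_\theta$.
2. For all $\theta$ and $\rho>0$, $\inf_{|u-\theta|\ge\rho}\|P_u-P_\theta\|_H>0$.

By the Cramér–Wold theorem, the second holds whenever weak convergence $P_{u_n}\to P_\theta$ forces $u_n\to\theta$. It also holds for the laws of $S$ in Section 3 (Lemma 2).

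Put $\Delta_N=\mathbb I_\theta^{-1}N^{-1/2}\sum_i\ell_\theta(x_i)$. An estimator $\tilde\theta$ is *efficient at $\theta$* if $\sqrt N(\tilde\theta-\theta)-\Delta_N\to0$ in $P_\theta$-probability. Equivalently, it is regular with limit $\mathcal N(0,\mathbb I_\theta^{-1})$ (van der Vaart, 1998, Lemma 8.14). A released distribution *recovers the posterior at $\theta$* if its total variation distance from the posterior tends to zero in $P_\theta$-probability.

**Theorem 3.** *If $N\epsilon_N^2\to\infty$, there are $\epsilon_N$-DP mechanisms that give an efficient estimator and recover the posterior at every $\theta$. Otherwise no sequence of $\epsilon_N$-DP mechanisms does either, even at a single $\theta$.*

## 5 CONCLUSION

In an exponential family, the order of the cost of a private posterior is set by $N\epsilon^2$ and the tails of the standardized statistic. When those tails have a limit shape, clipping with imputation attains the optimal constant. Efficiency itself is attainable in general regular models exactly when $N\epsilon^2\to\infty$.

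Our results are asymptotic, with $d$ and $\theta$ fixed, and we make no claim about running time. The exact constant for tails with no limit shape remains open, as does the case of growing dimension.

---

# Supplementary Material

## A PROOFS FOR EXPONENTIAL FAMILIES

Fix the true $\theta$. Constants $c,C$ may depend on the model, the prior and $\theta$ unless we say otherwise. Put $W=\sum_iY_i=\mathbb I_\theta^{-1/2}(T-N\mu_\theta)$ and
$$V_N=\inf_{\hat W\ \epsilon\text{-DP}}E_\theta|\hat W-W|^2 .$$
We bound $R_N^*$ below in terms of $V_N$, bound the risk of $\mathcal M_\circ$ above in terms of $J_\theta^*$, and then compare the two quantities.

### A.1 PRELIMINARY LEMMAS

We use McDiarmid's inequality in the following form. If a function $f$ of $N$ independent variables changes by at most $\eta$ when one of them changes, then $Ee^{q(f-Ef)}\le e^{q^2N\eta^2/8}$.

The first lemma lets us reuse the data after drawing the pilot. Part (b) is a version of the max-information bound of Dwork et al. (2015).

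**Lemma 1.** *Let the data be i.i.d. from $P$. Let $U$ be an $\eta$-DP output with countably many values, and let $\Pr(U=u)>0$.*

*(a) Given $U=u$ and the other records $x_{-i}$, the record $x_i$ has a $P$-density with values in $[e^{-\eta},e^\eta]$.*

*(b) For every event $F$ determined by the data, $\Pr(F\mid U=u)\le e^{N\eta^2/4}\Pr(F)^{1/2}$.*

*(c) If $\eta=N^{-1/2}$, $E\psi(x_1)=0$ and $E|\psi(x_1)|^2=\sigma^2$, then $E[|\sum_i\psi(x_i)|^2\mid U=u]\le16N\sigma^2$.*

*Proof.* Given $U=u$, the data have $P^N$-density $L=\Pr(U=u\mid\mathbf X)/\Pr(U=u)$. One record changes $\log L$ by at most $\eta$, which gives (a). Since $E\log L\le0$, McDiarmid's inequality gives $EL^2\le e^{N\eta^2/2}$. Then (b) follows by Cauchy–Schwarz.

For (c), write $E'$ for the conditional expectation, $\psi_i=\psi(x_i)$, $\Psi=\sum_i\psi_i$ and $v^2=E'|\Psi|^2$. By (a),
$$E'|\psi_i|^2\le e\sigma^2,\qquad |E'[\psi_i\mid x_{-i}]|\le(e^\eta-1)\sigma\le2\eta\sigma.$$
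Hence
$$v^2=\sum_iE'|\psi_i|^2+\sum_iE'[\psi_i^\top(\Psi-\psi_i)]\le eN\sigma^2+2\sqrt N\sigma(v+\sqrt e\,\sigma)\le7N\sigma^2+2\sqrt N\sigma v .$$
It follows that $v\le4\sqrt N\sigma$. $\square$

**Lemma 2.** *In an exponential family,*
$$c\min(|u-\theta|,1)\le\|P_u-P_\theta\|_H\le C|u-\theta|\quad\text{for all }u\in\Theta. \tag{2}$$
*In any model satisfying (2), the pilot satisfies*
$$\Pr(|U-\theta|>N^{-1/4})\le Ce^{-cN^{1/4}},\qquad E\big[N|U-\theta|^2;\,|U-\theta|\le N^{-1/4}\big]\le C .$$

*Proof.* For $u$ near $\theta$,
$$\chi^2(P_u\|P_\theta)=e^{A(2u-\theta)-2A(u)+A(\theta)}-1\le C|u-\theta|^2. \tag{3}$$
Together with $\|P_u-P_\theta\|_H\le1$, this gives the upper bound in (2).

For a unit vector $v$, consider $s\mapsto P_{\theta+sv}(v^\top(S-\mu_\theta)>0)$. Its derivative is the covariance of two nondecreasing functions of $v^\top S$, so it is nonnegative. At $s=0$ the derivative equals $\frac12E_\theta|v^\top(S-\mu_\theta)|$, which is at least $c$ uniformly in $v$ by minimality. The second derivative is bounded near $s=0$, also uniformly in $v$. This proves the lower bound.

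Now put $\xi=\sqrt N\|\hat P_N-P_\theta\|_H$ and $\kappa(u)=\sqrt N\|P_u-P_\theta\|_H$. Half-spaces form a VC class, so $E\xi\le C$. McDiarmid's inequality then gives $Ee^\xi\le C$.

By the triangle inequality, the density of the unrounded pilot given the data is at most $e^\xi\pi e^{-\kappa/2}/\int\pi e^{-\kappa/2}$. By (2), the integral is at least $cN^{-d/2}$. The marginal density is therefore at most
$$CN^{d/2}\pi(u)\exp\big(-c\sqrt N\min(|u-\theta|,1)\big).$$
Both claims follow by integration, since $\pi$ has mass one and is bounded near $\theta$. Rounding by $1/N$ affects only the constants. $\square$

Let $\mathcal B_N=\{t:|t-N\mu_\theta|_\theta\le N^{9/10}\}$.

**Lemma 3.** *Uniformly over $t\in\mathcal B_N$, we have $t=N\mu_{u(t)}$ with $u(t)\to\theta$, and $B_N(t)=O(N)$. Under $p_t$, the law of $\sqrt N(\vartheta-u(t))$ tends uniformly to $\mathcal N(0,\mathbb I_\theta^{-1})$, in total variation and in its first two moments. Uniformly over $s,t\in\mathcal B_N$,*
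$$KL(p_s\|p_t)=(1+o(1))\frac{|s-t|_\theta^2}{2N}. \tag{4}$$

*Proof.* Take any sequence $t_N$ in the concentric ball of twice the radius. The map $u\mapsto\mu_u$ is a local diffeomorphism, so $t_N=N\mu_{u_N}$ with $u_N\to\theta$.

Let $a_N(v)=A(u_N+v)-A(u_N)-v^\top\mu_{u_N}$. For some $\rho>0$ we have $a_N(v)\ge c|v|^2$ when $|v|\le\rho$. By convexity, $a_N(v)\ge c\rho|v|$ otherwise.

The unnormalized density of $z=\sqrt N(\vartheta-u_N)$ is $\pi(u_N+z/\sqrt N)e^{-Na_N(z/\sqrt N)}$. On $|z|\le\rho\sqrt N$ it is dominated by $Ce^{-c|z|^2}$ and converges to $\pi(\theta)e^{-z^\top\mathbb I_\theta z/2}$. Its integral against $1+|z|^2$ over the remaining region is at most
$$N^{d/2}\sup_{y\ge\rho}(1+Ny^2)e^{-c\rho Ny}\to0.$$
Dominated convergence gives the normal limit and its moments. It also gives $B_N(t_N)=u_N^\top t_N-NA(u_N)+O(\log N)=O(N)$.

In particular $\nabla^2B_N(t)=\operatorname{cov}_{p_t}(\vartheta)=(\mathbb I_\theta^{-1}+o(1))/N$ on $\mathcal B_N$. Since
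$$KL(p_s\|p_t)=B_N(t)-B_N(s)-(t-s)^\top\nabla B_N(s),$$
Taylor's theorem gives (4). This last step is the one used by Foulds et al. (2016). $\square$

### A.2 LOWER BOUNDS

**Lemma 4.** *$R_N^*(\theta)\ge(1-o(1))(V_N-o(1))/(2N)$. The same holds if both infima are over $(\epsilon,\delta)$-DP mechanisms.*

*Proof.* Take a mechanism of finite risk, with output $Q$. Let $G=\{T\in\mathcal B_N\}$ and $\hat t=E[T\mid Q,G]$, with $\hat t=N\mu_\theta$ where this is undefined. Then $\hat t\in\mathcal B_N$ is a function of $Q$, so it is private.

On $G$, the density $p_T$ has an exponential moment. Hence $KL(Q\|p_T)<\infty$ forces $Q$ to have a finite mean $m_Q$, and
$$KL(Q\|p_T)=KL(Q\|p_{\hat t})+KL(p_{\hat t}\|p_T)+(\hat t-T)^\top\big(m_Q-\nabla B_N(\hat t)\big).$$
The last term has mean zero given $Q$ and $G$. By (4), the risk is at least $(1-o(1))E[|\hat t-T|_\theta^2;G]/(2N)$.

Off $G$ we have $|\hat t-T|_\theta\le2|W|$, and $E[|W|^2;G^c]\le N^{-3.6}E|W|^6=o(1)$. So $E[|\hat t-T|_\theta^2;G]\ge V_N-o(1)$. $\square$

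The next proof is a correlation argument of fingerprinting type (Bun et al., 2014; Cai et al., 2021), applied to the part of $Y$ that clipping removes.

**Lemma 5.** *For every $N$, $V_N\ge e^{-\bar\epsilon}d$ and $V_N\ge cN\Phi_\theta(\lambda)$, where $c>0$ depends only on $\bar\epsilon$.*

*Proof.* By rounding to a fine lattice, we may assume that $\hat W$ has countably many values. Put $Z=\hat W-W$ and $v^2=E|Z|^2$, which we may assume finite. The vector $Z+Y_i$ is a function of $(\hat W,x_{-i})$. Lemma 1(a) therefore gives $v^2\ge e^{-\epsilon}\min_mE|m-Y|^2=e^{-\epsilon}d$.

Let $\tau$ attain $\Phi=\Phi_\theta(\lambda)$. The objective has negative derivative at zero, so $\tau>0$ and $E(|Y|-\tau)_+=\tau/\lambda$. Let $\psi$ be $(|Y|-\tau)_+Y/|Y|$ minus its mean. Then
$$E[Y^\top\psi]=E(|Y|-\tau)_+^2+\tau^2/\lambda=\Phi,\qquad E|\psi|^2\le\Phi,\qquad E|\psi|\le2\tau/\lambda\le2\sqrt{\Phi/\lambda}.$$
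By Lemma 1(a) and Cauchy–Schwarz,
$$N\Phi=\sum_iE[(Z+Y_i)^\top\psi_i]-E\Big[Z^\top\sum_i\psi_i\Big]\le N(e^\epsilon-1)E|\psi|\,(v+\sqrt d)+v\sqrt{N\Phi}.$$
Use $e^\epsilon-1\le\epsilon e^\epsilon$ and $\sqrt d\le e^{\epsilon/2}v$ to obtain
$$\sqrt{N\Phi}\le\big(1+2e^{\bar\epsilon}(1+e^{\bar\epsilon/2})\big)v. \qquad\square$$

For the exact constant, we show that the rescaled error of any private estimator must, in the limit, be a valid additive noise law.

**Lemma 6.** *Under the hypotheses of Theorem 2, $\liminf\epsilon^2V_N/r^2\ge\Gamma_{\epsilon_0}(D-D)$. This remains true over $(\epsilon,\delta)$-DP estimators with $\delta=o(\epsilon)$.*

*Proof.* Take any sequence of such estimators and put $Z_N(\mathbf X)=\epsilon(\hat W(\mathbf X)-W(\mathbf X))/r$. Assume $\liminf E|Z_N|^2<\infty$. Pass to a subsequence attaining this limit along which $Z_N$ converges in law to some $Z$. By Fatou's lemma, it suffices to show that the law of $Z$ lies in $\mathcal L_{\epsilon_0}(D-D)$.

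Fix $a,b\in D$. By Definition 1(1) and a diagonal argument, there are $\gamma_N\to0$ such that $q_a=\Pr(|Y/r-a|<\gamma_N)$ satisfies $\lambda q_a\to\infty$, and likewise for $b$.

Choose a uniformly random index. Form $\mathbf X^a$ by replacing that record with a draw from $P_\theta$ conditioned on $|Y/r-a|<\gamma_N$. Form $\mathbf X^b$ in the same way, at the same index. These two datasets are neighbors.

The $P_\theta^N$-density of $\mathbf X^a$ is $n_a/(Nq_a)$, where $n_a$ counts the records with $|Y_i/r-a|<\gamma_N$. So the $L^1$ distance between the law of $\mathbf X^a$ and $P_\theta^N$ is at most
$$(Nq_a)^{-1/2}=\epsilon(\lambda q_a)^{-1/2}=o(\epsilon). \tag{5}$$
The same holds for $\mathbf X^b$.

Let $\phi\ge0$ be bounded and Lipschitz. Applying privacy conditionally on the two datasets gives
$$E\phi\Big(\tfrac\epsilon r\big(\hat W(\mathbf X^a)-W(\mathbf X^b)\big)\Big)\le e^\epsilon E\phi\big(Z_N(\mathbf X^b)\big)+\delta\|\phi\|_\infty .$$
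The argument on the left is within $2\epsilon\gamma_N$ of $Z_N(\mathbf X^a)+\epsilon(a-b)$. By (5), under i.i.d. data,
$$E\phi\big(Z_N+\epsilon(a-b)\big)\le e^\epsilon E\phi(Z_N)+o(\epsilon). \tag{6}$$
The error term is uniform over translates of $\phi$.

If $\epsilon_0>0$, pass to the limit in (6). If $\epsilon_0=0$, fix $s>0$ and first apply (6) to $\lfloor s/\epsilon\rfloor$ successive translates of $\phi$. The accumulated error is at most $(s/\epsilon)e^so(\epsilon)=o(1)$. In the limit,
$$E\phi(Z+s(a-b))\le e^sE\phi(Z),$$
for $s=\epsilon_0$ in the first case and for every $s>0$ in the second. By regularity of measures, the inequality extends to indicators of Borel sets. $\square$

### A.3 RISK OF THE MECHANISM

For any plan, the estimator $\sum_ig(x_i)+NE_\theta[S-g]+Z$ of $T$, with $Z\sim\nu$, is $\epsilon$-DP. Its mean squared error in $|\cdot|_\theta$ is $N\sigma_\theta^2(g)+\int|z|_\theta^2\,d\nu$. Therefore
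$$V_N\le J_\theta(g,\nu)-N\sigma_\theta^2(g). \tag{7}$$
In particular $J_\theta^*\ge V_N\ge e^{-\bar\epsilon}d$. Inequality (7) is the reason for the factor 2 in the cost: a plan whose cost is close to $V_N$ leaves almost nothing to impute.

**Lemma 7.** *There is a sequence $\bar J=(1+o(1))J_\theta^*$ with $\bar J\ge J^*_\theta$ such that*
$$R_N(\mathcal M_\circ,\theta)\le(1+o(1))\frac{\bar J+C(\bar J-V_N)}{2N}.$$

*Proof.* **The chosen plan is nearly optimal at $\theta$.** Let $|u-\theta|\le N^{-1/4}$. On $\{|S|\le N^{1/8}\}$ we have $dP_u/dP_\theta=1+O(N^{-1/8})$. Exponential moments of $|S|$ are bounded uniformly near $\theta$, so
$$E_w\big[(N+|S|)^2;|S|>N^{1/8}\big]=o(1/N)\quad\text{for }w\in\{u,\theta\}.$$
Also $|g|\le N$, the minimizers $m$ in $\sigma_u^2$ and $\sigma_\theta^2$ are $O(N)$, and $|\cdot|_u=(1+o(1))|\cdot|_\theta$.

It follows that $J_u\le(1+o(1))J_\theta+o(1)$ uniformly over plans and such $u$, and the same holds with $u$ and $\theta$ exchanged. Since $J_\theta^*$ is bounded away from zero, there is $\bar J=(1+o(1))J_\theta^*$ with $J_\theta(g_u,\nu_u)\le\bar J$ for all such $u\in\Theta_0$. Write $\sigma^2=\sigma_\theta^2(g_u)$. By (7),
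$$N\sigma^2\le\bar J-V_N .$$

**The error of $T_1$.** Given $U=u$, put $f=S-g_u$. Then
$$T_1-T=Z-\sum_i\big(f(x_i)-E_\theta f\big)+N(E_uf-E_\theta f).$$
The noise $Z$ is centered and conditionally independent of the data. Lemma 1(c) bounds the second moment of the sum by $16N\sigma^2$. By Cauchy–Schwarz and (3), $|E_uf-E_\theta f|_\theta^2\le C\sigma^2|u-\theta|^2$. Hence
$$E\big[|T_1-T|_\theta^2\mid U=u\big]\le\bar J+C(\bar J-V_N)(1+N|u-\theta|^2).$$
Let $G=\{|U-\theta|\le N^{-1/4},\ |W|\le N^{3/4}\}$. Averaging over $u$ with Lemma 2 gives
$$E\big[|T_1-T|_\theta^2;G\big]\le\bar J+C(\bar J-V_N). \tag{8}$$

**The loss on $G$.** For large $N$, the ball in step 3 contains $T$ and lies inside $\mathcal B_N$. Thus $|T_2-T|_U\le|T_1-T|_U$, and $T_2$ passes the test in step 3 by Lemma 3. By (4), the loss is at most $(1+o(1))|T_1-T|_\theta^2/(2N)$.

**The loss off $G$.** By Lemma 2 and the moment bounds $E|W|^{2j}=O(N^j)$, the probability of $G^c$ decays faster than any power of $N$. For large $N$ the fallback value also passes the test in step 3, by Lemma 3 at $\theta_*$. So the released $p_t$ always satisfies
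$$KL(p_t\|p_T)=(t-T)^\top E_{p_t}\vartheta-B_N(t)+B_N(T)\le N^2(N^2+|T|+1)+B_N(T).$$
Here $B_N(T)=\theta^\top T-NA(\theta)+\log\Lambda$, where the marginal likelihood ratio $\Lambda$ has $E_\theta\Lambda=1$. As $(\log\Lambda)_+^2\le\Lambda$, the loss has $L^2$ norm $O(N^4)$. By Cauchy–Schwarz, $G^c$ contributes $o(1/N)$ to the risk. $\square$

### A.4 PROOFS OF THEOREM 1 AND COROLLARY 1

Lemmas 4 and 5 give the lower bound in Theorem 1.

For the upper bound, let $\tau$ attain $\Phi_\theta(\lambda)$. Let $g$ be $\mathbb I_\theta^{1/2}$ times the projection of $Y$ onto the ball of radius $\tau$. Let $\nu$ be the law of $\mathbb I_\theta^{1/2}$ times radial Laplace noise with sensitivity $2\tau$ and budget $\epsilon'$. Since $\tau^2\le\lambda\Phi_\theta(\lambda)\le\lambda d$, we have $|g|\le N$ for large $N$, so this is a plan. Therefore
$$J_\theta^*\le2NE(|Y|-\tau)_+^2+\frac{4d(d+1)\tau^2}{\epsilon'^2}\le(4d(d+1)+o(1))N\Phi_\theta(\lambda).$$
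Lemma 7 completes the proof of Theorem 1.

For the corollary, (8) and $\Phi_\theta(\lambda)\to0$ give $T_2-T=o_P(\sqrt N)$. By the delta method, $\sqrt N(u(T_2)-\theta)$ converges in law to $\mathcal N(0,\mathbb I_\theta^{-1})$. By Lemma 3, the released mean is $u(T_2)+o_P(N^{-1/2})$. By the same lemma, a draw adds an asymptotically independent $\mathcal N(0,\mathbb I_\theta^{-1}/N)$ error. $\square$

### A.5 PROOF OF THEOREM 2

Write $K=D-D$, $m=\max_{v\in K}|v|>0$ and $\Gamma=\Gamma_{\epsilon_0}(K)$.

The density proportional to $e^{-|z|/m}$ lies in $\mathcal L_0(K)$, so $\Gamma<\infty$. A law in $\mathcal L_s(K)$ with $s>0$ satisfies $E|Z\pm sv|^2\le e^sE|Z|^2$ for $v\in K$. Averaging over the sign gives $E|Z|^2\ge s^2m^2/(e^s-1)$, so $\Gamma>0$.

We first modify a nearly optimal noise law so that it leaves some budget for the pilot and tolerates a slightly larger set of shifts.

Fix $\zeta>0$. Convolve a nearly optimal law in $\mathcal L_{\epsilon_0}(K)$ with the density proportional to $e^{-L|z|}$, for large $L$. The result is a density $f_0\in\mathcal L_{\epsilon_0}(K)$ with second moment less than $\Gamma+\zeta$, and $\log f_0$ is $L$-Lipschitz. For $v\in K$, the increment $|\log f_0(z+\epsilon v)-\log f_0(z)|$ is at most $\epsilon$ if $\epsilon_0=0$, and at most $\epsilon_0+Lm|\epsilon-\epsilon_0|$ otherwise. In both cases it is at most $(1+o(1))\epsilon$.

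For $\beta\in(0,1)$, let
$$f(z)\propto f_0(z)^{1-\beta}e^{-\beta|z|/(2m)}.$$
The right side is at most $f_0(z)+e^{-|z|/(2m)}$. By dominated convergence, we can fix $\beta$ so small that $f$ has second moment less than $\Gamma+\zeta$. Translate $f$ to have mean zero, which does not increase that moment.

The corresponding increments of $\log f$ are at most $(1-\beta/2+o(1))\epsilon$. Since $\log f$ is Lipschitz, there is $\gamma>0$ such that, for large $N$ and all $z$,
$$|\log f(z+\epsilon v)-\log f(z)|\le(1-\beta/4)\epsilon\le\epsilon'\quad\text{whenever }\operatorname{dist}(v,K)\le2\gamma. \tag{9}$$

Let $\Pi$ be a measurable nearest-point map onto the closed $\gamma$-neighborhood of $D$. Put $g=r\,\mathbb I_\theta^{1/2}\Pi(Y/r)$. Let $\nu$ be the law of $(r/\epsilon)\mathbb I_\theta^{1/2}Z_0$, where $Z_0\sim f$.

Definition 1(1) at a nonzero point of $D$, together with Chebyshev's inequality, gives $r=o(\sqrt\lambda)$. So $|g|\le N$ for large $N$, and $(g,\nu)$ is a plan by (9). By Definition 1(2),
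$$N\sigma_\theta^2(g)\le Nr^2E(\operatorname{dist}(Y/r,D)-\gamma)_+^2=o(r^2/\epsilon^2).$$
Thus $J_\theta^*\le(\Gamma+\zeta+o(1))r^2/\epsilon^2$ for every $\zeta>0$. Combining this with Lemma 6 and (7),
$$V_N\sim J_\theta^*\sim\Gamma r^2/\epsilon^2 .$$

These quantities are bounded away from zero by Lemma 5. Lemmas 4 and 7 now show that $R_N^*(\theta)$ and $R_N(\mathcal M_\circ,\theta)$ are both asymptotic to $\Gamma r^2/(2N\epsilon^2)$. Lemmas 4 and 6 also cover $\delta=o(\epsilon)$, which proves the last claim. $\square$

### A.6 THE CONSTANTS IN TABLE 1

We first prove (1). Composing shifts shows that $\mathcal L_0(K)=\mathcal L_0(\operatorname{conv}K)$. Projection onto the span of $K$ preserves this class and does not increase $E|Z|^2$, so we may work in $\mathbb R^k$.

Convolution with a narrow Gaussian preserves the class and changes the second moment arbitrarily little. We may therefore assume a positive continuous density $f$, and then $\log f$ is $(1/\rho)$-Lipschitz. So $f(z)e^{|z|/\rho}$ is nondecreasing along rays from the origin.

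Hence $|Z|$ dominates, in likelihood ratio order, the gamma law with shape $k$ and scale $\rho$. This gives $E|Z|^2\ge k(k+1)\rho^2$, with equality for $f\propto e^{-|z|/\rho}$.

For the Bernoulli family, the two values of $Y$ are at distance $(p(1-p))^{-1/2}$. The other rows use the following tail estimates.

- For the Gaussian mean, $Y$ has density proportional to $e^{-|y|^2/2}$.
- For the Poisson family, $Y=(x-m)/\sqrt m$ and $-\log\Pr(x=j)\sim j\log j$.
- For the exponential distribution, $\Pr(Y+1>y)=e^{-y}$.
- For the two-parameter normal family, $Y$ is an orthogonal image of $(z,(z^2-1)/\sqrt2)$ with $z$ standard normal. Here $-\log\Pr(z^2/2>y)\sim y$, and the first coordinate vanishes at scale $r$.

Take $r$ and $D$ as listed, and fix $\gamma>0$. In each case, the probability in Definition 1(1) is at least $\lambda^{-\kappa}$ for some $\kappa<1$, and the expectation in Definition 1(2) is at most $\lambda^{-\kappa'}$ for some $\kappa'>1$, once $\lambda$ is large. Finally, (1) gives $\Gamma_0(D-D)=4d(d+1)$ for the unit ball and $\Gamma_0(D-D)=2$ for a unit segment. $\square$

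## B PROOF OF THEOREM 3

We use two classical facts.

First, in a regular model, let $u_N=\theta+O(N^{-1/2})$ be deterministic. Then $P_{u_N}^N$ and $P_\theta^N$ are mutually contiguous, and
$$N^{-1/2}\sum_i\big(\ell_{u_N}(x_i)-\ell_\theta(x_i)\big)+\mathbb I_\theta\sqrt N(u_N-\theta)\to0 \tag{10}$$
in $P_\theta$-probability (Bickel et al., 1993, Section 2.1).

Second, the total variation distance between the posterior and $\mathcal N(\theta+\Delta_N/\sqrt N,\mathbb I_\theta^{-1}/N)$ tends to zero in probability. This is the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). Besides regularity and our condition on the prior, it requires uniformly consistent tests of $\theta$ against $\{|u-\theta|\ge\rho\}$. Thresholding $\|\hat P_N-P_\theta\|_H$ provides them, by assumption 2 and the VC bound.

### B.1 SUFFICIENCY

Regularity gives $\|P_{\theta+v}-P_\theta\|_H=n(v)+o(|v|)$, where $n(v)=\sup_H|E_\theta[v^\top\ell_\theta\,1_H]|$. A finite signed measure that vanishes on all half-spaces is zero, and $\mathbb I_\theta$ is nonsingular, so $n$ is a norm. With assumption 2, this proves (2). By Lemma 2, the pilot satisfies $U-\theta=O_P(N^{-1/2})$.

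Let $g_u$ be the projection of $\ell_u$ onto the ball of radius $\tau=\lambda^{1/4}$. Let $Z$ be radial Laplace noise with sensitivity $2\tau$ and budget $\epsilon'$. Release
$$\tilde\theta=U+(N\mathbb I_U)^{-1}\Big(\sum_i\big(g_U(x_i)-E_Ug_U\big)+Z\Big),\qquad Q=\mathcal N\big(\tilde\theta,(N\mathbb I_U)^{-1}\big).$$
This is an $\epsilon$-DP version of Le Cam's one-step estimator. The noise is negligible, because $E|Z|^2/N=O(\lambda^{-1/2})$.

Fix a deterministic sequence $u_N=\theta+O(N^{-1/2})$. Continuity of the $L^2$ derivative makes the variables $|\ell_{u_N}|^2$ uniformly integrable under $P_{u_N}$. Under $P_{u_N}^N$, the vector
$$N^{-1/2}\sum_i\big(g_{u_N}(x_i)-E_{u_N}g_{u_N}-\ell_{u_N}(x_i)\big)$$
has second moment at most $E_{u_N}[|\ell_{u_N}|^2;|\ell_{u_N}|>\tau]\to0$. By contiguity it also tends to zero in $P_\theta$-probability. Define
$$\Xi_N(u)=\sqrt N(u-\theta)+\mathbb I_u^{-1}N^{-1/2}\sum_i\big(g_u(x_i)-E_ug_u\big)-\Delta_N .$$
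By (10) and continuity of $\mathbb I_u$, we get $\Xi_N(u_N)\to0$ in probability.

The sequence $u_N$ was arbitrary. So for all $M,\rho>0$,
$$\sup_{|u-\theta|\le M/\sqrt N}\Pr(|\Xi_N(u)|>\rho)\to0 .$$
By Lemma 1(b) with $\eta=N^{-1/2}$, the same holds for the probabilities conditional on $U=u$. Since $\sqrt N(U-\theta)$ is tight, $\Xi_N(U)\to0$ in probability. Thus $\tilde\theta$ is efficient, and $Q$ recovers the posterior by the Bernstein–von Mises theorem.

### B.2 NECESSITY

If $Q$ recovers the posterior at $\theta$, its coordinatewise median is efficient at $\theta$, again by the Bernstein–von Mises theorem. It therefore suffices to rule out efficient estimators.

Pass to a subsequence along which $\lambda\le\lambda_0<\infty$. Let $\tilde\theta$ be $\epsilon$-DP, and let $\hat\Delta$ be $\sqrt N(\tilde\theta-\theta)$ rounded to a lattice of mesh $1/N$. Apply Lemma 1(b) to each value of $\hat\Delta$, and apply the central limit theorem to the first coordinate of $\Delta_N$:
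$$\Pr(|\hat\Delta-\Delta_N|\le\rho)\le e^{\lambda_0/4}\sup_y\Pr(|\Delta_N-y|\le\rho)^{1/2}\le e^{\lambda_0/4}\big(C\rho+o(1)\big)^{1/2}.$$
For small fixed $\rho$, the right side is eventually less than $1/2$. Hence $\tilde\theta$ is not efficient at $\theta$. $\square$
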